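\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the optimal dependence on depth and width\\ of the error of post-training weight rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Houache, Aujol and Traonmilin bound the uniform error of a ReLU network quantized with step $\eta$ by $KM\eta$, where $K$ is a product of layer norms and $M$ is the sum of the layer widths. We show that rounding errors can be made to cancel across layers, for all inputs at once. For fully connected networks with input dimension $d\ge4$ and a fine grid, rounding each weight up or down in a suitable way replaces $M$ by $\sqrt d\,M^{1/2-3/(2d)}$ times a logarithm. For $d\le3$ only logarithms remain. We prove that no choice of rounding does better in the worst case, up to logarithmic factors. For convolutional networks and any step, a linear-time rounding that uses no data replaces $M$ by $O(\sqrt{M(d+\log n)})$, where $n$ is the number of neurons.
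\end{abstract}

\section{Introduction}

Post-training quantization stores the weights of a trained network on a grid, so that the network fits on a device with little memory. In a safety-critical system, one needs to know how far this can move the output on any admissible input. For a network $R_\theta$ on a domain $\Omega\subset\R^d$, and its quantization $R_{\theta'}$ on a grid of step $\eta$, the aim is an inequality
\begin{equation}\label{eq:intro}
\sup_{x\in\Omega}\|R_\theta(x)-R_{\theta'}(x)\|_\infty\le K\,S\,\eta ,
\end{equation}
where $K$ collects the norms of the layers and the \emph{size factor} $S$ depends only on the architecture.

For depth $L$ and width $N$, Gonon et al.\ \cite{gonon23} obtained $S=NL^2$. The main theorem of Houache, Aujol and Traonmilin \cite{hat25} refines $K$ and lowers $S$ to the sum of the widths, $M=\sum_{\ell=1}^LN_{\ell-1}\le NL$. This order cannot be improved for rounding to the nearest grid point (Section~\ref{sec:examples}). A quantizer is however free to send each weight to either of its two neighbours on the grid, as AdaRound does \cite{nagel20}. How small can this freedom make $S$? We answer this question up to logarithmic factors, through the following results.

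\textbf{Cancellation across layers:} We prove an inequality for arbitrary $\theta'$ that contains the theorem of \cite{hat25} as a special case (Theorem~\ref{th:general}). It controls the error of the nonlinear network by the \emph{maximum} over the layers of a signed linear recursion. Errors made in different layers can therefore cancel, whatever the activation pattern.

\textbf{Tighter approximation bounds:} On a fine grid, every fully connected network has a rounding with $S=O(\sqrt d\,(NL)^{1/2-3/(2d)}\log(NL))$ if $d\ge4$, and with polylogarithmic $S$ if $d\le3$ (Theorem~\ref{th:main}). For convolutional networks and any grid, a linear-time rounding gives a bound in $\sqrt M$ with explicit constants (Theorem~\ref{th:cnn}).

\textbf{Optimality:} There are networks on which every rounding has an error as large as our bound, up to logarithmic factors (Theorem~\ref{th:lower}). When $M$ is at most polynomial in $d$, the upper and lower bounds agree up to a constant.

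\section{Related Works}

Bounds of the form \eqref{eq:intro} are usually deduced from a Lipschitz estimate for the map $\theta\mapsto R_\theta$, as in \cite{gonon23,hat25}. Gonon et al.\ \cite{gonon25} give a rescaling-invariant estimate in terms of the $\ell^1$ path-metric. Houache, Traonmilin and Aujol \cite{hta26} extend \cite{hat25} to random inputs, replacing operator norms by moments of the realized amplification ratios. These bounds add up nonnegative contributions, one per layer or per path. Section~\ref{sec:examples} shows that such sums can be linear in the depth for every rounding.

Other works design the quantizer. The methods of \cite{lybrand21,zhang23} feed the error back within each neuron. They work on a finite calibration set and may move a weight beyond its two neighbours. DiscQuant \cite{chee25} applies discrepancy theory to the first-order change of the loss on a data distribution. Frame quantization \cite{czaja24} has uniform guarantees, but stores the weights in a redundant representation. Soltanalian \cite{solt26} studies error feedback along the depth of residual systems with small steps. Beuzeville, Latz and Higham \cite{beuz26} analyse the mean and standard deviation of the output under stochastically rounded arithmetic, at a fixed input. To our knowledge, no previous bound for general norm-constrained networks is uniform in the input and has a size factor sublinear in the depth.

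The exponent $3/(2d)$ is known for one hidden layer. It governs the approximation of zonoids by zonotopes \cite{blm89,matousek96} and the uniform approximation by shallow ReLU networks \cite{siegel23}. Our contribution is to show that, for rounding, the same exponent applies to the product of depth and width.

We use several known tools. The random walk in Lemma~\ref{lem:balance} is that of Alweiss, Liu and Sawhney \cite{als21}, analysed through moment generating functions as in \cite{dm24}. A related walk is used for quantization in \cite{zhang23}. Rounding one binary digit at a time, and lower bounds by volume and determinants, come from \cite{lsv86}. For factorization norms in discrepancy theory, see \cite{mnt20}. The partition in Lemma~\ref{lem:factor} adapts Dudley's approximation of convex bodies \cite{dudley74}. The decomposition of a network into convex parts appears in \cite{znl18}, and the rounding in Lemma~\ref{lem:pivot} is due to \cite{dt98,srinivasan01}.

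\section{Preliminaries}

We write $\|\cdot\|$ for the sup norm of a vector and for the induced norm of a matrix, which is the largest $\ell^1$ norm of a row. Lipschitz constants refer to the sup norm. The constants $C,c>0$ are absolute and may change from line to line.

\begin{definition}\textbf{ReLU network.}
Fix widths $N_0=d,N_1,\dots,N_L$. A parameter is a list $\theta=(\tilde W_1,\dots,\tilde W_L)$, where $\tilde W_\ell=(W_\ell\ \ b_\ell)$ with $W_\ell\in\R^{N_\ell\times N_{\ell-1}}$ and $b_\ell\in\R^{N_\ell}$. With $\sigma(t)=\max(t,0)$, set
\[
y_0(x)=x,\qquad y_\ell(x)=\sigma\big(W_\ell y_{\ell-1}(x)+b_\ell\big),\qquad R_\theta(x)=y_L(x).
\]
A second parameter $\theta'$ always has the same biases as $\theta$. Its activations are $y'_\ell$, and $\Delta_\ell=W'_\ell-W_\ell$. We set $M=\sum_{\ell=1}^LN_{\ell-1}$, $n=\sum_{\ell=1}^LN_\ell$ and $P=\sum_{\ell=1}^LN_\ell N_{\ell-1}$, so that $M,n\le P$.
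\end{definition}

\begin{definition}\textbf{Domains and norm factor.}
Let $\Omega=[-D,D]^d$ with $D>0$, and $\Err(\theta,\theta')=\sup_{x\in\Omega}\|R_\theta(x)-R_{\theta'}(x)\|$. Given $r_1,\dots,r_L>0$, let $\Theta(\mathbf r)$ be the set of parameters with $\|\tilde W_\ell\|\le r_\ell$ for all $\ell$. Define
\[
a_0=D,\qquad a_\ell=r_\ell\max(a_{\ell-1},1),\qquad \rho_\ell=\prod_{k=\ell+1}^Lr_k,\qquad K=\max_{1\le\ell\le L}\rho_\ell\,a_{\ell-1}.
\]
For networks without biases one may take $a_\ell=r_\ell a_{\ell-1}$ instead.
\end{definition}

\begin{definition}\textbf{Rounding.}
Given $\eta>0$, a \emph{rounding} of $\theta$ is a parameter obtained by replacing each weight $w$ by $\eta\lfloor w/\eta\rfloor$ or $\eta\lceil w/\eta\rceil$. The choices may depend on the whole of $\theta$. Weights already on the grid, and in particular zeros, do not move.
\end{definition}

We recall the result that we improve.

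\begin{theorem}[Previous bound from \cite{hat25}]\label{th:old}
For $\theta,\theta'\in\Theta(\mathbf r)$ with the same biases,
\begin{equation}\label{eq:old}
\Err(\theta,\theta')\le\max(D,1)\,r_{mean}^{L-1}\,M\,\|\theta-\theta'\|_\infty,\qquad
r_{mean}^{L-1}=\max_{1\le\ell\le L}\ \max_{1\le i\le\ell-1}\ \prod_{j\ge i,\ j\ne\ell}r_j .
\end{equation}
\end{theorem}

For $\ell=1$ the inner maximum is read as the term $i=1$, as the proof in \cite{hat25} requires. Unrolling the recursion for $a_\ell$ gives $K\le\max(D,1)\,r_{mean}^{L-1}$, so our norm factor is never larger than the one in \eqref{eq:old}.

\textbf{The convolutional case.} A convolutional layer has a list of filters with at most $F_\ell=p_\ell^2c_{\ell-1}$ coefficients each, where $p_\ell\times p_\ell$ is the filter size and $c_{\ell-1}$ the number of input channels. Each row of $W_\ell$ consists of zeros and of coefficients of one filter, each used at most once. This covers strides, zero padding and depthwise convolutions. It also covers fully connected layers, with $F_\ell=N_{\ell-1}$. A rounding acts on the filters, so it preserves weight sharing, and we set $M=\sum_\ell F_\ell$. Without biases, the convolutional bound of \cite{hat25} is exactly $KM\|\theta-\theta'\|_\infty$.

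\section{Theoretical results}

We start with a deterministic inequality. We then use it to choose a rounding, first for fully connected and then for convolutional networks, and we end with the lower bound. The proofs are in Appendices~\ref{app:main} and~\ref{app:lower}.

\begin{theorem}[General approximation bound]\label{th:general}
Let $\theta\in\Theta(\mathbf r)$, let $\theta'$ be any parameter with the same biases, and fix an input $x$. For all vectors $u_\ell\in\R^{N_\ell}$ with $u_0=0$, and every $m\le L$,
\begin{equation}\label{eq:general}
\rho_m\|y'_m(x)-y_m(x)\|\le2\max_{\ell\le m}\rho_\ell\|u_\ell\|+\sum_{\ell=1}^m\rho_\ell\,\big\|W_\ell u_{\ell-1}+\Delta_\ell y'_{\ell-1}(x)-u_\ell\big\| .
\end{equation}
In particular,
\begin{equation}\label{eq:max}
\|R_{\theta'}(x)-R_\theta(x)\|\le2\max_{m\le L}\ \rho_m\Big\|\sum_{\ell=1}^mW_m\cdots W_{\ell+1}\,\Delta_\ell\,y'_{\ell-1}(x)\Big\| .
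\end{equation}
\end{theorem}

If $\theta'\in\Theta(\mathbf r)$, the choice $u_\ell=0$ gives $\Err(\theta,\theta')\le KM\|\theta-\theta'\|_\infty$, which implies Theorem~\ref{th:old} and its convolutional version. In \eqref{eq:max}, by contrast, the sum is inside the norm, and the matrices that transport the errors do not depend on $x$. This is what lets one rounding work for all inputs.

\begin{theorem}[Approximation bound for a balanced rounding]\label{th:main}
Let $\theta\in\Theta(\mathbf r)$ be fully connected, let $\eta>0$, and set $\kappa=\eta\sum_{\ell=1}^LN_{\ell-1}/r_\ell$. There is a rounding $\theta'$ of $\theta$ such that
\begin{equation}\label{eq:main}
\Err(\theta,\theta')\le C\,e^{\kappa}\,K\eta\,\sqrt d\;\Psi_d(M)\,\log(2P),
\qquad
\Psi_d(M)=\begin{cases}1&d\le2,\\ \log(2M)&d=3,\\ M^{\frac12-\frac3{2d}}&d\ge4.\end{cases}
\end{equation}
\end{theorem}

\begin{remark}[The factor $e^\kappa$]
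By a fine grid we mean $\kappa=O(1)$. For equal norms this is the range where the previous bound is informative. Indeed, let $r_\ell=r\ge1$ and $D\ge1$. All outputs of networks in $\Theta(\mathbf r)$ lie in $[0,Dr^L]$, while \eqref{eq:old} with $\|\theta-\theta'\|_\infty=\eta/2$ equals $\kappa Dr^L/2$. It therefore says nothing unless $\kappa<2$.
\end{remark}

\begin{remark}[Weaker assumptions]
Theorems~\ref{th:general} and~\ref{th:main} assume no bound on the norms of the quantized network. No data are used, and nothing is assumed about the stability of activation patterns.
\end{remark}

The proof of Theorem~\ref{th:main} factorizes a matrix with $M^d$ rows and does not respect weight sharing. The next result has neither drawback and holds for every step, at the price of the exponent $1/2$.

\begin{theorem}[Approximation bound for CNN]\label{th:cnn}
Let $\theta$ be a convolutional network and $\eta>0$. Assume that $\|h\|_1+|b|+\eta\le r_\ell$ for every neuron of layer $\ell$, where $h$ is its filter and $b$ its bias. There is a random rounding $\theta'$, computed in time linear in the number of coefficients, which always belongs to $\Theta(\mathbf r)$ and satisfies the following for every $\delta\in(0,1)$.
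\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
\[
\Err(\theta,\theta')\le4K\eta\sqrt{M\big(d+\log(8n/\delta)\big)} .
\]
\item[(b)] For each finite $X\subset\Omega$, with probability at least $1-\delta$,
\[
\max_{x\in X}\|R_\theta(x)-R_{\theta'}(x)\|\le2K\eta\sqrt{M\log(2n|X|/\delta)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Other activations]
The proofs of Theorems~\ref{th:general} and~\ref{th:cnn} only use that the activation of each neuron is nondecreasing, $1$-Lipschitz and zero at the origin. They apply to ReLU6, $\tanh$ and the identity.
\end{remark}

\begin{theorem}[Lower bound for all roundings]\label{th:lower}
Consider fully connected networks with $d\ge3$, $L\ge3$, $N_1=\dots=N_{L-1}=N\ge2d+4$ and $N_L=1$. Let $D=1$ and $r_\ell=r\ge1$, so that $K=r^{L-1}$. Assume that $r/\eta$ is an integer at least $24M$, and set
\[
\Err^\star=\sup_{\theta\in\Theta(\mathbf r)}\ \min_{\theta'\text{ rounding of }\theta}\Err(\theta,\theta').
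\]
Then
\begin{equation}\label{eq:lower}
\Err^\star\ge c\,K\eta\,\frac{\sqrt d\;M^{\frac12-\frac3{2d}}}{\min(d,\log M)^4}.
\end{equation}
If $M\le d^s$ for an integer $s$, then $\Err^\star\ge c_sK\eta\sqrt{dM}$, where $c_s>0$ depends only on $s$.
\end{theorem}

In this setting $\kappa\le1/24$, $P\le M^2$, $n\le M$ and $(r+\eta)^{L-1}\le eK$. Combining Theorem~\ref{th:lower} with Theorem~\ref{th:main}, and with Theorem~\ref{th:cnn} for the norms $r+\eta$ and $\delta=1/2$, gives the following.

\begin{corollary}[Optimal size factor]\label{cor}
In the setting of Theorem~\ref{th:lower}, for $d\ge4$,
\[
\frac{c}{\min(d,\log M)^4}\ \le\ \frac{\Err^\star}{K\eta\,\sqrt d\,M^{\frac12-\frac3{2d}}}\ \le\ C\log M .
\]
If $M\le d^s$, then $\Err^\star$ equals $K\eta\sqrt{dM}$ up to factors depending only on $s$.
\end{corollary}

For fixed $d$ the gap is a single logarithm. The width may stay fixed while $L$ grows, so the optimal exponent of the depth in the size factor is exactly $\frac12-\frac3{2d}$. Table~\ref{tab} summarizes the comparison.

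\begin{table}[ht]
\centering
\caption{Size factor $S$ in \eqref{eq:intro}, up to absolute constants, in the setting of Corollary~\ref{cor}.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Result & Rounding & Size factor\\
\midrule
Gonon et al.\ \cite{gonon23} & any & $NL^2$\\
Houache et al.\ \cite{hat25} & any & $NL$\\
Theorem~\ref{th:cnn} & random, linear time & $\sqrt{NL\,(d+\log(NL))}$\\
Theorem~\ref{th:main} & balanced & $\sqrt d\,(NL)^{1/2-3/(2d)}\log(NL)$\\
Theorem~\ref{th:lower} (lower bound) & best possible & $\sqrt d\,(NL)^{1/2-3/(2d)}/\min(d,\log(NL))^4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}

The comparisons below are direct calculations. We have run no experiments on trained models.

\subsection{Standard roundings and previous bounds}

In the setting of Theorem~\ref{th:lower}, apply Lemma~\ref{lem:embed} with all features equal to $1$. It gives a network with $J\ge M/6$ free weights $\eta p_j$, $p_j\in[0,1]$, whose output on $[0,1]^d$ is $K\eta\sum_j\omega_jp_j$ with $\omega_j\in[1/2,1]$.

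Take $p_j=1/3$ for all $j$. Floor and nearest rounding send these weights to $0$ and make an error of at least $K\eta M/36$. So \eqref{eq:old} is sharp up to a constant for these rules. Independent unbiased rounding has root mean square error at least $K\eta\sqrt{M/108}$, so it does not reach the exponent in \eqref{eq:main}. Each free weight lies on its own path, with product of weights $K\eta\omega_jp_j$. The path-metric of \cite{gonon25}, which sums the absolute changes of these products, is therefore at least $K\eta M/36$ for \emph{every} rounding.

Next take one $p_j$ per layer equal to $1/2$ and the others zero. The layerwise sum $\sum_\ell\rho_\ell\|\Delta_\ell y'_{\ell-1}(x)\|$ then equals $K\eta(L-2)/2$ for every rounding. Even exact knowledge of the size of the local errors does not give a bound sublinear in $L$.

\subsection{A convolutional architecture}

A plain stack of the 17 convolution shapes in the main branch of ResNet18 has $M=30675$. The size factor of \cite{hat25} for nearest rounding is $M/2>15000$. With $n\le10^7$, $|X|=10^4$ and $\delta=10^{-2}$, Theorem~\ref{th:cnn}(b) gives less than $1940$, although the rounding never sees $X$. For equal norm bounds this is a gain of about three bits. The uniform bound (a) gains only when $M$ exceeds a multiple of $d$, which is not the case for this network on $224\times224$ images.

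\section{Conclusion and Perspectives}

The linear factor $\sum_\ell N_{\ell-1}$ in the bound of \cite{hat25} comes from the rounding rule. When the rounding is chosen well, the right factor is $\sqrt d\,M^{1/2-3/(2d)}$ up to logarithms, and depth costs no more than width.

The results have limits. The norm factor $K$ is unchanged. Theorem~\ref{th:lower} shows that it is unavoidable under norm constraints alone, and it keeps these bounds far above the errors observed on trained models. The constant in Theorem~\ref{th:main} is large. The lower bound concerns roundings, and says nothing about retraining or a change of architecture. It remains open whether the logarithm in \eqref{eq:main} can be removed, and whether the exponent $\frac12-\frac3{2d}$ persists for large $\kappa$ or under weight sharing.

\appendix

\section{Proof of main results}\label{app:main}

\subsection{The general bound}

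We begin with the regularity of the activations.

\begin{lemma}\label{lem:act}
Let $\theta\in\Theta(\mathbf r)$ and $0\le\ell\le L$. Then $\|y_\ell\|\le a_\ell$ on $\Omega$, and $y_\ell$ is $(a_\ell/D)$-Lipschitz. Each coordinate of $y_\ell$ is a difference of two convex $(a_\ell/D)$-Lipschitz functions on $\R^d$.
\end{lemma}

\begin{proof}
All claims hold for $\ell=0$. The first two follow by induction from $\|\tilde W_\ell\|\le r_\ell$ and the definition of $a_\ell$, which gives $a_\ell\ge r_\ell a_{\ell-1}$. For the third, write $y_{\ell-1,j}=f_j-g_j$. For a neuron of layer $\ell$ with weights $w_j=w_j^+-w_j^-$ and bias $b$, set
\[
f=b+\sum_j(w_j^+f_j+w_j^-g_j),\qquad g=\sum_j(w_j^+g_j+w_j^-f_j).
\]
The functions $f$, $g$ and $\max(f,g)$ are convex and $(r_\ell a_{\ell-1}/D)$-Lipschitz. The neuron computes $\sigma(f-g)=\max(f,g)-g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
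Omit $x$, and set $e_\ell=y'_\ell-y_\ell$ and $\zeta_\ell=W_\ell u_{\ell-1}+\Delta_\ell y'_{\ell-1}-u_\ell$. The pre-activations of layer $\ell$ in the two networks differ by
\[
W_\ell e_{\ell-1}+\Delta_\ell y'_{\ell-1}=u_\ell+W_\ell(e_{\ell-1}-u_{\ell-1})+\zeta_\ell .
\]
Since $\sigma$ is nondecreasing and $1$-Lipschitz, $e_\ell$ is this vector multiplied by a diagonal matrix $T_\ell$ with entries in $[0,1]$. Hence
\[
e_\ell-u_\ell=T_\ell\big(W_\ell(e_{\ell-1}-u_{\ell-1})+\zeta_\ell\big)+(I-T_\ell)(-u_\ell).
\]
Each coordinate on the right is a convex combination of two numbers. As $\rho_\ell r_\ell=\rho_{\ell-1}$, the quantity $G_\ell=\rho_\ell\|e_\ell-u_\ell\|$ satisfies
\[
G_0=0,\qquad G_\ell\le\max\big(G_{\ell-1}+\rho_\ell\|\zeta_\ell\|,\ \rho_\ell\|u_\ell\|\big).
\]
By induction, $G_m\le\max_{\ell\le m}\rho_\ell\|u_\ell\|+\sum_{\ell\le m}\rho_\ell\|\zeta_\ell\|$. Adding $\rho_m\|u_m\|$ gives \eqref{eq:general}. For \eqref{eq:max}, define $u_\ell$ recursively so that $\zeta_\ell=0$, and use $\rho_L=1$.
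\end{proof}

\subsection{Balanced rounding}

The next lemma keeps a linear recursion small at all neurons together. Each neuron inherits an average of the error vectors of the previous layer, and continues a self-balancing walk from there.

\begin{lemma}\label{lem:balance}
Let $A_\ell\in\R^{N_\ell\times N_{\ell-1}}$ satisfy $\|A_\ell\|\le1$. In a Euclidean space, let $v_{\ell,j}$ ($\ell\le L$, $j\le N_{\ell-1}$) have norm at most $1$, and let $\mathcal Z$ be a finite nonempty set of vectors of norm at most $\Gamma$, where $\Gamma>0$. For an array $\epsilon=(\epsilon_{\ell ij})\in\R^P$, define
\[
w_{0,j}[\epsilon]=0,\qquad w_{\ell,i}[\epsilon]=\sum_j(A_\ell)_{ij}\,w_{\ell-1,j}[\epsilon]+\sum_j\epsilon_{\ell ij}\,v_{\ell,j},\qquad
|\epsilon|_*=\max_{\ell,i}\max_{z\in\mathcal Z}|\ip{w_{\ell,i}[\epsilon]}{z}| .
\]
For every $p\in[0,1)^P$ there is $q\in\{0,1\}^P$, zero wherever $p$ is zero, such that
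\[
|q-p|_*\le2\Lambda,\qquad\Lambda=2\Gamma\sqrt{\log(8P)\log(8P|\mathcal Z|)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: signs.} We show that for each set $I$ of index triples there is an array $\epsilon$, equal to $\pm1$ on $I$ and to $0$ elsewhere, with $|\epsilon|_*\le\Lambda$.

Let $\beta=2\log(8P)\ge1$. Call a random vector $w$ \emph{good} if $\E e^{\ip zw}\le e^{\beta\|z\|_2^2/2}$ for all $z$. Process the neurons layer by layer. At neuron $(\ell,i)$, start from $w=\sum_j(A_\ell)_{ij}w_{\ell-1,j}$. This is a convex combination of $0$ and the vectors $\pm w_{\ell-1,j}$, with deterministic coefficients. By convexity of the exponential, it is good if all the $w_{\ell-1,j}$ are good. No independence between them is needed.

For each $j$ with $(\ell,i,j)\in I$ in turn, let $v=v_{\ell,j}$ and $\mu=-\ip wv/\beta$. If $|\mu|\le1$, draw $\epsilon_{\ell ij}\in\{\pm1\}$ with conditional mean $\mu$. Otherwise set $\epsilon_{\ell ij}=\mu$ and record a failure. Then replace $w$ by $w+\epsilon_{\ell ij}v$. In both cases, Hoeffding's lemma bounds the conditional expectation of $e^{t(\epsilon_{\ell ij}-\mu)}$ by $e^{t^2/2}$. If $w$ is good, then with $t=\ip zv$,
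\[
\E e^{\ip z{w+\epsilon_{\ell ij}v}}\le e^{t^2/2}\,\E e^{\ip{z-tv/\beta}{w}}
\le\exp\Big(\frac{t^2}2+\frac\beta2\|z\|_2^2-t^2+\frac{t^2\|v\|_2^2}{2\beta}\Big)\le e^{\beta\|z\|_2^2/2}.
\]
So every vector produced by the process is good, and neuron $(\ell,i)$ ends with $w_{\ell,i}[\epsilon]$.

By Chernoff's bound, each step fails with probability at most $2e^{-\beta/2}=1/(4P)$. For each neuron and each $z\in\mathcal Z$, the probability that $|\ip{w_{\ell,i}}z|>\Lambda$ is at most $2e^{-\Lambda^2/(2\beta\Gamma^2)}=1/(4P|\mathcal Z|)$. There are at most $P$ steps and at most $P$ neurons. With probability at least $1/2$, there is no failure and $|\epsilon|_*\le\Lambda$.

\emph{Step 2: binary digits.} The map $|\cdot|_*$ is a seminorm. Choose $B$ so large that $p^{(B)}=2^{-B}\lfloor2^Bp\rfloor$ satisfies $|p^{(B)}-p|_*\le\Lambda$. For $b=B,\dots,1$, apply Step 1 to the set of indices where $2^bp^{(b)}$ is odd, obtaining $\epsilon^{(b)}$, and put $p^{(b-1)}=p^{(b)}+2^{-b}\epsilon^{(b)}$. The entries of $p^{(b-1)}$ lie in $[0,1]\cap2^{-(b-1)}\Z$, and zero entries never move. Then $q=p^{(0)}$ satisfies $|q-p|_*\le\Lambda+\sum_{b\ge1}2^{-b}\Lambda=2\Lambda$.
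\end{proof}

To apply the lemma we must represent the activations by Euclidean vectors. For a matrix $A$, the factorization norm $\gamma_2(A)$ is the least $\Gamma$ such that $A_{xj}=\ip{z_x}{v_j}$ with $\|z_x\|_2\le\Gamma$ and $\|v_j\|_2\le1$. It is a norm, and by \cite[Theorem 9]{lss08},
\begin{equation}\label{eq:dual}
\gamma_2(A)=\max_{\pi,\lambda}\Big\|\big(\sqrt{\pi_x\lambda_j}\,A_{xj}\big)_{x,j}\Big\|_{\rm tr},
\end{equation}
where $\pi,\lambda$ range over probability vectors and $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

\begin{lemma}\label{lem:factor}
Let each of $\phi_1,\dots,\phi_M$ be a difference of two convex $1$-Lipschitz functions on $\R^d$, with $|\phi_j(0)|\le1$. For every finite $X\subset[-1,1]^d$, the matrix $(\phi_j(x))_{x\in X,\,j\le M}$ has $\gamma_2\le C\Psi_d(M)$.
\end{lemma}

\begin{proof}
Write $\phi_j=\phi_j(0)+f_j-\bar f_j$, with $f_j,\bar f_j$ convex, $1$-Lipschitz and zero at the origin. The constant part has $\gamma_2\le1$, so it suffices to treat the matrix $(f_j(x))$. Fix $\pi,\lambda$, and let $s_1\ge s_2\ge\dots$ be the singular values of $(\sqrt{\pi_x\lambda_j}f_j(x))$. Since $|f_j|\le1$ on $X$, we have $\sum_is_i^2\le1$.

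\emph{A partition of $X$.} Let $0<h\le1$, and tile $\R^d$ by half-open cubes of side $h$. A cube that meets an $\ell^1$ ball of radius $R$ lies in the concentric ball of radius $R+dh$. Comparing volumes and using $d!\ge(d/e)^d$, the number of such cubes is at most
\begin{equation}\label{eq:count}
\frac{(2(R+dh))^d}{d!\,h^d}\le\Big(2e\Big(\frac R{dh}+1\Big)\Big)^d .
\end{equation}
Choose subgradients $g_j(x)\in\partial f_j(x)$, which satisfy $\|g_j(x)\|_1\le1$. Set $g=\sum_j\lambda_jg_j$ and $T(x)=x+d\,g(x)$, so that $\|T(x)\|_1\le2d$. Group the points of $X$ according to the cube containing $T(x)$. By \eqref{eq:count} there are at most $(6e/h)^d$ groups.

Let $x,x'$ be in one group, and put $\alpha=x-x'$ and $\alpha'=d\,(g(x)-g(x'))$. Then $\|\alpha+\alpha'\|_2^2\le dh^2$, and $\ip\alpha{\alpha'}\ge0$ by convexity. Both $\|\alpha\|_2^2$ and $4\ip\alpha{\alpha'}$ are at most $\|\alpha+\alpha'\|_2^2$, so
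\begin{equation}\label{eq:cell}
\|x-x'\|_1\le dh,\qquad\ip{g(x)-g(x')}{x-x'}\le h^2/4 .
\end{equation}
By \eqref{eq:count}, each group meets at most $(4e)^d$ cubes. Split the groups according to the cube containing $x$. We obtain at most $(24e^2/h)^d$ cells, on each of which \eqref{eq:cell} holds and $\|x-x'\|\le h$.

\emph{A low-rank approximation.} Pick a point $x'$ in each cell. On that cell, replace $f_j(x)$ by $f_j(x')+\ip{g_j(x')}{x-x'}$. The new matrix has rank at most $(d+1)(24e^2/h)^d\le(c_0/h)^d$, where $c_0=48e^2$. By convexity, the remainders $\varepsilon_j(x)$ satisfy
\[
0\le\varepsilon_j(x)\le\ip{g_j(x)-g_j(x')}{x-x'}\le2h .
\]
With \eqref{eq:cell}, this gives $\sum_j\lambda_j\varepsilon_j(x)^2\le2h\cdot h^2/4\le h^3$ for every $x$. For an integer $m\ge c_0^d$, take $h=c_0m^{-1/d}$. The Eckart--Young theorem yields
\[
\sum_{i>m}s_i^2\le c_0^3\,m^{-3/d}.
\]
This also holds for $1\le m<c_0^d$, because the right side then exceeds $1$. There are at most $M$ nonzero singular values. Cauchy--Schwarz on the blocks $2^k<i\le2^{k+1}$ gives
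\[
\sum_is_i\le1+c_0^{3/2}\sum_{k\ge0:\ 2^k<M}2^{k(\frac12-\frac3{2d})}\le C\Psi_d(M).
\]
The constant is absolute, since $\frac12-\frac3{2d}$ is at least $1/8$ for $d\ge4$ and at most $-1/4$ for $d\le2$. We conclude with \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $\ell\le L$, define the vector of functions $\phi_\ell(x)=\rho_\ell\,y_{\ell-1}(Dx)/K$. By Lemma~\ref{lem:act} and the definition of $K$, the $M$ functions $\phi_{\ell,j}$ satisfy the assumptions of Lemma~\ref{lem:factor}. Divide $[-1,1]^d$ into $M^d$ equal cubes, and let $X$ be the set of their centres. We obtain
\[
\phi_{\ell,j}(x)=\ip{z_x}{v_{\ell,j}}\quad(x\in X),\qquad\|v_{\ell,j}\|_2\le1,\qquad\|z_x\|_2\le\Gamma=C\Psi_d(M).
\]
Apply Lemma~\ref{lem:balance} with $A_\ell=W_\ell/r_\ell$, $\mathcal Z=\{z_x:x\in X\}$, and $p$ the array of fractional parts of the matrices $W_\ell/\eta$. Then $W'_\ell=W_\ell+\eta(q_\ell-p_\ell)$ defines a rounding of $\theta$.

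Set $u_0=0$ and $u_\ell(x)=W_\ell u_{\ell-1}(x)+\Delta_\ell y_{\ell-1}(x)$, using the activations of the original network. The functions $U_\ell(x)=\rho_\ell u_\ell(Dx)/(K\eta)$ satisfy
\[
U_\ell=A_\ell U_{\ell-1}+(q_\ell-p_\ell)\,\phi_\ell .
\]
By induction, $U_{\ell,i}(x)=\ip{w_{\ell,i}[q-p]}{z_x}$ for $x\in X$, and $U_\ell$ is $M$-Lipschitz. Every point of $[-1,1]^d$ is within $1/M$ of $X$. Since $M\le P$, on the whole cube we have
\[
\|U_\ell\|\le B_0:=1+4\Gamma\sqrt{\log(8P)\log(8PM^d)}\le C\sqrt d\,\Psi_d(M)\log(2P).
\]

Fix $x\in\Omega$, and let $E_m=\rho_m\|y'_m(x)-y_m(x)\|$. Apply \eqref{eq:general} with the vectors $u_\ell(x)$. The vector in the $\ell$-th term of the sum is $\Delta_\ell(y'_{\ell-1}-y_{\ell-1})$, and $\|\Delta_\ell\|\le\eta N_{\ell-1}$. Therefore
\[
E_m\le2K\eta B_0+\sum_{\ell=1}^m\frac{\eta N_{\ell-1}}{r_\ell}\,E_{\ell-1},\qquad E_0=0 .
\]
The discrete Gr\"onwall inequality gives $E_L\le2K\eta B_0\prod_\ell(1+\eta N_{\ell-1}/r_\ell)\le2e^\kappa K\eta B_0$.
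\end{proof}

\subsection{The convolutional case}

\begin{lemma}\label{lem:pivot}
Given $p\in[0,1)^F$, one can draw in $O(F)$ steps a vector $q\in\{0,1\}^F$, zero wherever $p$ is zero, such that $\sum_jq_j\le\sum_jp_j+1$ and $\E e^{\ip t{q-p}}\le e^{\|t\|_2^2/4}$ for all $t\in\R^F$.
\end{lemma}

\begin{proof}
While the current vector has two fractional coordinates, consider the segment of $[0,1]^F$ along which only these two vary and their sum is fixed. Move to one of its endpoints, with the probabilities that preserve the mean. Each move makes a coordinate integral. If one fractional coordinate remains at the end, round it without bias. Only this last step changes the sum, and by less than $1$.

Suppose first that the $t_j$ are all nonnegative or all nonpositive. The function $\Phi(p)=\prod_j(1+p_j(e^{t_j}-1))$ is affine in each coordinate and concave along each of the segments above. Jensen's inequality and Hoeffding's lemma give
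\[
\E e^{\ip tq}=\E\Phi(q)\le\Phi(p)\le e^{\ip tp+\|t\|_2^2/8}.
\]
For general $t=t^+-t^-$, apply this to $2t^+$ and to $-2t^-$, and use Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cnn}]
Independently for each filter $h$, apply Lemma~\ref{lem:pivot} to the fractional parts of $|h|/\eta$. Round $|h|$ accordingly and restore the signs. Then $\|h'\|_1\le\|h\|_1+\eta$, so $\theta'\in\Theta(\mathbf r)$ and Lemma~\ref{lem:act} applies to $y'_\ell$.

For a fixed vector $y$, each coordinate of $\Delta_\ell y$ satisfies $\E e^{(\Delta_\ell y)_i}\le\exp(\eta^2F_\ell\|y\|^2/4)$. By convexity of the exponential, for every fixed row vector $g$,
\begin{equation}\label{eq:row}
\E e^{g\Delta_\ell y}\le\exp\big(\eta^2F_\ell\,\|g\|_1^2\,\|y\|^2/4\big).
\end{equation}
This uses no independence between rows, so it holds under weight sharing.

For a neuron $(m,i)$, let $Z(x)=\sum_{\ell\le m}g_\ell\Delta_\ell y'_{\ell-1}(x)$, where $g_\ell$ is row $i$ of $\rho_mW_m\cdots W_{\ell+1}$. The vector $g_\ell$ is deterministic with $\|g_\ell\|_1\le\rho_\ell$, and $y'_{\ell-1}$ depends only on $\Delta_1,\dots,\Delta_{\ell-1}$. Apply \eqref{eq:row} conditionally for $\ell=m,\dots,1$. With $V=K\eta\sqrt M$, we get for $x,x'\in\Omega$ and $t\in\R$
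\[
\E e^{tZ(x)}\le e^{t^2V^2/4},\qquad\E e^{t(Z(x)-Z(x'))}\le e^{t^2V^2\|x-x'\|^2/(4D^2)} .
\]
Each of the events $|Z(x)|>\tau V$ and $|Z(x)-Z(x')|>\tau V\|x-x'\|/D$ thus has probability at most $2e^{-\tau^2}$. By \eqref{eq:max}, the output error at $x$ is at most twice the maximum of $|Z(x)|$ over the $n$ neurons. A union bound proves (b).

For (a) we use dyadic chaining. At level $j\ge0$, divide $\Omega$ into $2^{jd}$ equal cubes. For $j\ge1$, the centre $x$ of a cube is at distance $D2^{-j}$ from the centre $x'$ of its parent. Let $\tau_j^2=j(d+1)\log2+\log(4n/\delta)$. Outside an event of probability at most $\sum_{j\ge0}2n2^{jd}e^{-\tau_j^2}=\delta$, every neuron satisfies $|Z(0)|\le\tau_0V$, and $|Z(x)-Z(x')|\le2^{-j}\tau_jV$ for all such pairs. By continuity of $Z$ and Jensen's inequality,
\[
\sup_\Omega|Z|\le V\sum_{j\ge0}2^{-j}\tau_j\le2V\Big(\sum_{j\ge0}2^{-j-1}\tau_j^2\Big)^{1/2}=2V\sqrt{d\log2+\log(8n/\delta)} .\qedhere
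\]
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

We work in the setting of Theorem~\ref{th:lower}. Set $\bar\eta=\eta/r$, $\nu=N-d-2$ and $J=\nu(L-2)$. Since $\nu\ge N/2$, $L-2\ge L/3$ and $M\le NL$, we have $M/6\le J\le M$. Also $J>d$. A \emph{feature} is a function $\psi(x)=\sigma(\ip\alpha x+\beta)$ with $(\alpha,\beta)\in\bar\eta\Z^{d+1}$ and $\|\alpha\|_1+|\beta|\le1$.

\begin{lemma}\label{lem:embed}
Let $\psi_1,\dots,\psi_{J'}$ be features, with $J'\le J$. There are $\omega_j\in[1/2,1]$ and parameters $\theta(p)\in\Theta(\mathbf r)$, for $p\in[0,1]^{J'}$, such that
\[
R_{\theta(p)}(x)=K\eta\sum_j\omega_jp_j\psi_j(x)\qquad(x\in[0,1]^d).
\]
Every rounding of $\theta(p)$ is $\theta(q)$ for some $q\in\{0,1\}^{J'}$.
\end{lemma}

\begin{proof}
In each hidden layer $\ell$, let $d+1$ neurons hold $r^\ell(x,1)$. They use weights $r$, and one bias $r$ in the first layer. Distribute the features among the layers $2,\dots,L-1$, at most $\nu$ per layer. A feature in layer $\ell$ is a neuron with weights $r(\alpha,\beta)$ on $r^{\ell-1}(x,1)$, so its value is $r^\ell\psi_j(x)$.

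One more neuron per layer is an accumulator. It is zero in layer $1$ and is the output in layer $L$. It has weight $r-\nu\eta$ on the previous accumulator and weight $\eta p_j$ on each feature $j$ of the previous layer. All other parameters are zero.

Every row has $\ell^1$ norm at most $r$, and all weights other than the $\eta p_j$ are on the grid. The accumulators have nonnegative pre-activations. The formula therefore holds with $\omega_j=(1-\nu\bar\eta)^{L-\ell-1}\ge1-M\bar\eta\ge1/2$ for a feature in layer $\ell$.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $k,m,T,H$ be positive integers with $k+m-1\le d$, $mT\le J$ and $H\le12M$. For $t\le T$, let $\chi_t(z)=\sigma(\ip{\alpha_t}z+\beta_t)$, where $(\alpha_t,\beta_t)\in\Z^{k+1}$ has $\ell^1$ norm at most $H$. Suppose that, for a probability measure $\mu$ on $[0,1]^k$ and some $\gamma>0$,
\[
\Big\|\sum_t\lambda_t\chi_t\Big\|_{L^2(\mu)}\ge\gamma\|\lambda\|_2\qquad\text{for all }\lambda\in\R^T .
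\]
Then $\Err^\star\ge c\,K\eta\,\gamma\,m\sqrt T/H$.
\end{lemma}

\begin{proof}
Since $2H\bar\eta\le1$, there is $\tau\in\bar\eta\Z$ with $1/(4H)\le\tau\le1/(2H)$. Write $x=(z,\xi_1,\dots,\xi_{m-1},\dots)$ with $z\in[0,1]^k$, and set $\xi_0=0$. The $mT$ functions
\[
\psi_{i,t}(x)=\tau\,\sigma(\ip{\alpha_t}z+\beta_t-H\xi_i),\qquad0\le i<m,\quad t\le T,
\]
are features. They equal $\tau\chi_t(z)$ when $\xi_i=0$ and vanish when $\xi_i=1$.

For $\lambda=(\lambda_0,\dots,\lambda_{m-1})\in(\R^T)^m$, let $\mathcal N(\lambda)=\sup_{[0,1]^d}|\sum_{i,t}\lambda_{i,t}\psi_{i,t}|$. Fix $z$, and put $\varphi_i=\tau\ip{\lambda_i}{\chi(z)}$. Choosing the $\xi_i$ in $\{0,1\}$ shows that $|\varphi_0+\sum_{i\in I}\varphi_i|\le\mathcal N(\lambda)$ for every $I\subset\{1,\dots,m-1\}$. Take for $I$ the empty set, the indices with $\varphi_i>0$, and those with $\varphi_i<0$. This gives
\begin{equation}\label{eq:switch}
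\sum_{i=0}^{m-1}|\ip{\lambda_i}{\chi(z)}|\le3\,\mathcal N(\lambda)/\tau .
\end{equation}

Draw $z_1,\dots,z_T$ independently from $\mu$, and let $A$ be the matrix with rows $\chi(z_1),\dots,\chi(z_T)$. Expanding the determinant gives $\E(\det A)^2=T!\det G\ge T!\,\gamma^{2T}$, where $G$ is the Gram matrix of the $\chi_t$. Fix points for which $|\det A|^{1/T}\ge\gamma\sqrt{T/e}$.

Let $\varepsilon=\Err^\star/(K\eta)$. By \eqref{eq:switch}, the map $(\lambda_i)_i\mapsto(A\lambda_i)_i$ sends $\{\mathcal N\le\varepsilon\}$ into a product of $T$ copies of the $\ell^1$ ball of radius $3\varepsilon/\tau$ in $\R^m$. Hence
\[
\operatorname{vol}\{\mathcal N\le\varepsilon\}\le\Big(\frac{(6\varepsilon/\tau)^m}{m!}\Big)^T|\det A|^{-m}\le\Big(\frac{6e^{3/2}\,\varepsilon}{\tau\gamma m\sqrt T}\Big)^{mT}.
\]
Apply Lemma~\ref{lem:embed} to the features $\psi_{i,t}$. Every $\theta(p)$ has a rounding $\theta(q)$ with error at most $\Err^\star$. So $2^{mT}$ translates of $\{\mathcal N\le\varepsilon\}$ cover the box $\prod_j[0,\omega_j]$, whose volume is at least $2^{-mT}$. It follows that $\varepsilon\ge\tau\gamma m\sqrt T/(24e^{3/2})$.
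\end{proof}

\begin{lemma}\label{lem:riesz}
Let $k\ge2$ and $Q\ge1$ be integers. For $a\in\{0,\dots,Q-1\}^{k-1}$ and $b\in\{1,\dots,Q\}$, define
\[
\chi_{a,b}(z,t)=\sigma(2kQt-\ip az-b),\qquad(z,t)\in[0,1]^{k-1}\times[0,1].
\]
These $Q^k$ functions have integer coefficients of $\ell^1$ norm at most $3kQ$, and for all real $\lambda_{a,b}$,
\[
\Big\|\sum_{a,b}\lambda_{a,b}\chi_{a,b}\Big\|_{L^2([0,1]^k)}\ge c\,k^{-5/2}Q^{-1/2}\|\lambda\|_2 .
\]
\end{lemma}

\begin{proof}
The claim on the coefficients is immediate. Let $f(z,u)=\sum\lambda_{a,b}\,\sigma(u-\ip az-b)$ and $h=1/(4k)$. With the hat function $\Lambda(u)=\max(h-|u|,0)$,
\[
G(z,u):=f(z,u+h)-2f(z,u)+f(z,u-h)=\sum_{a,b}\lambda_{a,b}\,\Lambda(u-\ip az-b).
\]
Since $1\le\ip az+b\le kQ$, the function $G(z,\cdot)$ is supported in $[1-h,kQ+h]$. For such $u$, the points $u\pm h$ lie in $[0,2kQ]$. Thus
\begin{equation}\label{eq:second}
\int_\R G(z,u)^2\,du\le16\int_0^{2kQ}f(z,u)^2\,du=32kQ\int_0^1f(z,2kQt)^2\,dt .
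\end{equation}
The Fourier transform $\hat\Lambda(\omega)=\big(\sin(\pi h\omega)/(\pi\omega)\big)^2$ is at least $(2h/\pi)^2$ on $[k,k+1]$, because $h\omega\le1/2$ there. Put $B_a(\omega)=\sum_b\lambda_{a,b}e^{-2\pi i\omega b}$. By Plancherel's theorem,
\[
\int_{[0,1]^{k-1}}\int_\R G^2\,du\,dz\ge\Big(\frac{2h}\pi\Big)^4\int_k^{k+1}\int_{[0,k/\omega]^{k-1}}\Big|\sum_aB_a(\omega)e^{-2\pi i\omega\ip az}\Big|^2dz\,d\omega .
\]
The exponentials are orthogonal on $[0,k/\omega]^{k-1}$, whose volume is at least $(1+1/k)^{-(k-1)}\ge1/e$. Moreover $\int_k^{k+1}|B_a|^2\,d\omega=\sum_b\lambda_{a,b}^2$. The right side is therefore at least $e^{-1}(2h/\pi)^4\|\lambda\|_2^2$. Integrating \eqref{eq:second} over $z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Apply Lemma~\ref{lem:volume} to $T\le Q^k$ of the functions of Lemma~\ref{lem:riesz}, with $H=3kQ$. Provided $k+m-1\le d$, $mT\le J$ and $kQ\le4M$, we get
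\begin{equation}\label{eq:combined}
\Err^\star\ge c\,K\eta\,k^{-7/2}Q^{-3/2}\,m\sqrt T .
\end{equation}
Let $k_0=\lceil\log_2M\rceil$.

If $d\le2k_0$, take $k=d$, $m=1$, $T=J$ and $Q=\lceil M^{1/d}\rceil\le2M^{1/d}$. The inequality of arithmetic and geometric means gives $kQ\le2(M+d-1)\le4M$. Then \eqref{eq:combined} gives $\Err^\star\ge cK\eta\,d^{-7/2}M^{1/2-3/(2d)}$. This implies \eqref{eq:lower}, since $d\le C\min(d,\log M)$.

If $d>2k_0$, take $k=k_0$, $Q=2$, $m=\lceil d/2\rceil$ and $T=\lfloor J/m\rfloor\le2^k$. As $J\ge m$, we have $m\sqrt T\ge\sqrt{mJ/2}\ge\sqrt{dM/24}$. Then \eqref{eq:combined} gives $\Err^\star\ge cK\eta\sqrt{dM}\,(\log M)^{-7/2}$, which again implies \eqref{eq:lower}.

Finally, assume $M\le d^s$. Take $k=\lfloor d/2\rfloor$, $m=\lceil d/2\rceil$ and $T=\lfloor J/m\rfloor\le2d^{s-1}$. If $d$ exceeds a threshold depending on $s$, then $T\le\binom ks$. Choose $T$ distinct subsets $I\subset\{1,\dots,k\}$ of size $s$, and let
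\[
\chi_I(z)=\sigma\Big(\sum_{i\in I}z_i-s+1\Big).
\]
Let $\mu$ be uniform on $\{0,1\}^k$, where $\chi_I=\prod_{i\in I}z_i$. The Walsh coefficient of $\sum_I\lambda_I\chi_I$ at a chosen set $I$ has absolute value $2^{-s}|\lambda_I|$. Lemma~\ref{lem:volume} thus applies with $\gamma=2^{-s}$ and $H=2s\le d$, and gives $\Err^\star\ge c_sK\eta\sqrt{dM}$. Below the threshold, $d$ and $M$ are bounded in terms of $s$, and the claim follows from \eqref{eq:lower}.
\end{proof}

\end{document}
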